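# On the fastest decay of the Euler–Bernoulli beam with a boundary memory of given length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform cantilever beam is controlled at its free end by a dashpot and by the convolution of the past tip velocity with a real integrable kernel supported in $[0,T]$. We prove that the best exponential decay rate is finite, although no bound is imposed on the size of the control. In normalized units it is asymptotic to $(\log T/\kappa)^2$ as $T\to\infty$, where $\kappa=(2\sqrt2-1)\zeta(3/2)/\pi$. Among dissipative kernels the best rate is of order $\sqrt{\log T}$, while non-negative kernels never reach the rate $3.34$.

## 1. Introduction

This paper is about the speed at which a boundary control with memory can damp a uniform cantilever beam. In units that make all the physical constants equal to $1$, the displacement satisfies
$$u_{tt}+u_{xxxx}=0\qquad\text{in }(0,1)\times\mathbb R^+,\tag{1.1}$$
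$$u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,\tag{1.2}$$
$$u_{xxx}(1,t)=\gamma_0u_t(1,t)+\int_0^\infty\lambda(s)u_t(1,t-s)\,ds,\tag{1.3}$$
where $\gamma_0>0$ and $\lambda\in L^1(\mathbb R^+)$ is real. The energy of the beam is $\psi(t)=\frac12\int_0^1(u_t^2+u_{xx}^2)\,dx$. The *decay rate* $\alpha(\gamma_0,\lambda)$ is the supremum of the numbers $a$ for which an estimate $\psi(t)\le Me^{-2at}\psi(0)$ holds for all solutions with null past history.

Exponential stability for $\lambda=0$ is classical [1], and exponential kernels lead to the tip mass model of [2]. Lazzari and Nibbi [3] proved exponential stability for decreasing convex kernels with $\lambda''+k_0\lambda'\ge0$, $k_0>0$. Using a result of Murakami [4], they also showed that a decreasing convex kernel must decay exponentially if the solutions do. They consider as well the wider class of *dissipative* kernels, whose definition can be written as
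$$\int_0^\infty\lambda(s)\cos(ys)\,ds>0,\qquad y\ne0.\tag{1.4}$$
For interior memory, the rates of the kernel and of the energy are compared in [5]. Recently Bomisso [6] truncated a fixed power-law boundary kernel at length $T$ and found that the uniform decay rate of the resulting semigroups is of order $1/T$. Arbitrarily large rates can be obtained with feedback of the whole state [7, 8], and singly exponential bounds for its cost are given in [9].

Here we let the control vary and ask for the best rate that a memory of length $T$ can produce. Let $\Omega(T)$ be the supremum of $\alpha(\gamma_0,\lambda)$ over all $\gamma_0>0$ and all kernels supported in $[0,T]$. Let $\Omega_d(T)$ be the same supremum under condition (1.4). We prove that both are finite and that, for large $T$,
$$\kappa\sqrt{\Omega(T)}=\log T+O(\log\log T),\qquad \kappa=\frac{2\sqrt2-1}{\pi}\,\zeta(3/2)=1.5204\ldots,\tag{1.5}$$
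$$c\sqrt{\log T}\le\Omega_d(T)\le C\sqrt{\log T}.\tag{1.6}$$
Thus every rate can be reached, even with a dissipative kernel, but only with a very long memory. We also show that the least value of $\gamma_0+\int_0^\infty e^{bs}|\lambda(s)|\,ds$ compatible with the rate $b$ is doubly exponential in $\sqrt b$. Finally, non-negative kernels, which include those of the stability theorem in [3], give $\alpha<3.34$ whatever their support. We do not determine a sharp constant in (1.6), and we do not estimate the factor $M$.

The obstruction comes from the frequencies at which the beam can vibrate with its tip at rest. There the control cannot change the characteristic function, so we are led to an interpolation problem for functions without zeros. This reduction, and the passage to logarithms with a free choice of branches, come from the theory of stabilization by stable controllers [10, 11, 12]. The work here consists in finding the cost of the interpolation, whatever the branches, and in bounding the logarithm in terms of $T$ alone.

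Section 2 constructs the solutions and relates their decay to the characteristic function. Section 3 solves the interpolation problem. In Section 4 we build the fast controls and then prove the matching necessary conditions.

## 2. Well posedness

The letters $C,c$ denote positive absolute constants. We put $\Pi_a=\{z:\operatorname{Re}z>-a\}$, denote Laplace transforms by a hat, and call a holomorphic function *real* if $g(\bar z)=\overline{g(z)}$.

We recall some classical facts on the cantilever. Let
$$D(z)=\tfrac14\big(2+\cosh\sqrt{2z}+\cos\sqrt{2z}\big)=1+\frac{z^2}{12}+\frac{z^4}{5040}+\cdots,\tag{2.1}$$
so that $D(i\beta^2)=\frac12(1+\cos\beta\cosh\beta)$. This even entire function has order $1/2$. Its zeros $i\omega_n$, $n\ne0$, are simple, with $\omega_{-n}=-\omega_n$ and $\sqrt{\omega_n}=(n-\frac12)\pi+o(1)$. The $\omega_n$ are the natural frequencies, and the normalized modes take the value $2$ at $x=1$.

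The zeros of $D'$ will be called *nodes*. They are $z_n=i\nu_n$, $n\in\mathbb Z$, where $\nu_0=0$, $\nu_{\pm n}=\pm\beta_n^2$, and $\beta_n=(n+\frac14)\pi+o(1)$ are the positive roots of $\tan\beta=\tanh\beta$. One has $\beta_1=3.9266\ldots$ and $\beta_2=7.0685\ldots$, and distinct nodes are more than $15$ apart. Moreover,
$$D'(z)=\frac z6\prod_{n\ge1}\Big(1+\frac{z^2}{\nu_n^2}\Big),\qquad D''(z_n)=\frac{\sin\beta_n\sinh\beta_n}{4\beta_n^2}\quad(n\ge1).\tag{2.2}$$
Both sequences grow quadratically, with gaps of order $|n|$. Hence
$${\sum_n}'\frac1{|z-i\omega_n|}+{\sum_n}'\frac1{|z-z_n|}\le C(1+|z|)^{-1/4},\qquad z\in\mathbb C,\tag{2.3}$$
where a prime means that the largest term is omitted. We set
$$Z=\frac D{2D'},\qquad v(z)=\sqrt{|z|+|\operatorname{Re}z|},\qquad\delta(z)=\min\big\{1,\min_n|z-z_n|\big\}.$$
We shall often use $|v(z+b)-v(z)|\le\min\{\sqrt{2|b|},\,2|b||z|^{-1/2}\}$.

**Lemma 2.1.** *We have*
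$$|D^{(k)}(z)|\le C(1+|z|)^{-k/2}e^{v(z)},\qquad k=0,1,2,\tag{2.4}$$
$$|D(z)|\ge c|z|^{-1/2}e^{v(z)}\quad(\operatorname{Re}z\ge1),\qquad|D'(z)|\ge\frac{c\,\delta(z)}{1+|z|}e^{v(z)}\quad(z\in\mathbb C).\tag{2.5}$$
*There is an absolute constant $C_*$ such that, if $A\ge1$, $|b|\le A$, $|z|\ge C_*A^4$ and $\operatorname{Re}(z+b)\ge1$, then*
$$\Big|\frac{D(z)+bD'(z)}{D(z+b)}-1\Big|\le\frac{CA^2}{\sqrt{|z|}}\le\frac1{20},\qquad\Big|Z(z)+\frac b2\Big|\ge c.\tag{2.6}$$

**Proof.** Write $\sqrt{2z}=p+iq$ with $p\ge0$. Then $v(z)=\max\{p,|q|\}$, which gives (2.4).

If $\operatorname{Re}z\ge1$, then $p-|q|\ge1/p$. Both $4|D|$ and $4|\sqrt{2z}\,D'|$ are at least $\frac12(e^p-e^{|q|})-3$, which exceeds $ce^p/p$ for large $|z|$. By compactness, (2.5) holds for $\operatorname{Re}z\ge1$. For $0\le\operatorname{Re}z\le1$, (2.2) and (2.3) give $|D'(z+1)/D'(z)|\le C/\delta(z)$. Since $D'$ is odd, (2.5) is proved.

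Finally, $|D(z+b)-D(z)-bD'(z)|\le CA^2e^{v(z)}/|z|$ by Taylor's formula, and (2.6) follows from (2.4) and (2.5). $\Box$

Letting $z\to z_n$ in (2.5), we also obtain $|D''(z_n)|\ge ce^{v(z_n)}/(1+|z_n|)$.

Put $\eta(t)=u_t(1,t)$ and $f(t)=-u_{xxx}(1,t)$. If $u_n$ are the modal coordinates of $u$ and $\xi_{\pm n}=\dot u_n\pm i\omega_nu_n$, then (1.1)–(1.2) take the form
$$\dot\xi_n=i\omega_n\xi_n+2f,\qquad\eta=\sum_{n\ne0}\xi_n,\qquad\psi=\frac14\sum_{n\ne0}|\xi_n|^2.$$
We take initial data of finite energy and a past history $\eta\in L^2(-\infty,0)$. Let
$$F=\gamma_0+\hat\lambda,\qquad\eta_0(t)=\sum_n\xi_n(0)e^{i\omega_nt},\qquad f_0(t)=\int_t^\infty\lambda(s)\eta(t-s)\,ds.$$
Since $1/Z=\sum_n2/(z-i\omega_n)$, the problem becomes
$$\hat\eta=\hat\eta_0+\frac{\hat f}Z,\qquad\hat f=-F\hat\eta-\hat f_0,\qquad\text{whence}\quad\hat\eta=\frac{Z\hat\eta_0-\hat f_0}{Z+F}.\tag{2.7}$$
The frequencies are separated, so the functions $e^{i\omega_nt}$ satisfy a Bessel inequality on unit intervals. Also $1/Z\to0$ uniformly as $\operatorname{Re}z\to\infty$. Therefore (2.7) defines a unique solution with $\eta$ and $f$ in an exponentially weighted $L^2$ space, and this solution has finite energy.

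The *characteristic function* is
$$\Delta=D+2FD'=2D'(Z+F).$$
For every control it satisfies $\Delta(z_n)=D(z_n)$, $n\in\mathbb Z$.

**Proposition 2.1.** *Let $a>0$.*

*(i) If $\lambda$ is supported in $[0,T]$ and $\inf_{\overline\Pi_a}|Z+F|>0$, then there is $M$ such that every solution satisfies*
$$\psi(t)+\int_{t-T}^t\eta^2\,ds\le Me^{-2at}\Big(\psi(0)+\int_{-T}^0\eta^2\,ds\Big).\tag{2.8}$$

*(ii) If $\alpha(\gamma_0,\lambda)\ge a$ and $e^{bs}\lambda\in L^1$ for every $b<a$, then $\Delta$ has no zeros in $\Pi_a$, and $a\le2\gamma_0$.*

**Proof.** (i) The functions $1/(Z+F)$ and $Z/(Z+F)=1-F/(Z+F)$ are bounded and holomorphic in $\Pi_a$. The second vanishes at the poles $i\omega_n$ of $\hat\eta_0$. By the Bessel inequality, the $L^2$ norm of $\hat\eta_0$ on the line $\operatorname{Re}z=-a$ is bounded by a multiple of $\psi(0)^{1/2}$. Hence $\hat\eta$ and $\hat f$ belong to the Hardy space $H^2(\Pi_a)$, with norms controlled by the data. This is seen first for finitely many initial modes and then by density.

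Taking residues in the first equation of (2.7) gives $\xi_n(0)+2\hat f(i\omega_n)=0$, so that
$$\xi_n(t)=-2\int_t^\infty e^{i\omega_n(t-s)}f(s)\,ds.$$
Now (2.8) follows from the Paley–Wiener theorem and the Bessel inequality.

(ii) Take $u(x,0)=(3x^2-x^3)/2$, with null velocity and null history. Then $\xi_n(0)=6i/\omega_n$ and $\hat\eta_0=-3/(zZ)$, whence
$$z\hat u(1,z)-1=-\frac3{z(Z+F)}=-\frac{6D'}{z\Delta}.\tag{2.9}$$
The left-hand side is holomorphic in $\Pi_a$, because $u(1,t)^2\le C\psi(t)$. As $\Delta$ and $D'$ have no common zero, $\Delta\ne0$ in $\Pi_a$.

By (2.3) and the Riemann–Lebesgue lemma, $(Z+F)(i\omega_n+z)\to z/2+\gamma_0$ locally uniformly in $\Pi_a$ as $n\to\infty$. Hurwitz's theorem gives $-2\gamma_0\notin\Pi_a$. $\Box$

## 3. Interpolation estimates

From now on $a$ is larger than a suitable absolute constant, and $X\preceq Y$ means $X\le a^CY$. Consider
$$B(z)=\tan\frac{\pi z}{4a}\prod_{n\ge1}\tan\frac{\pi(z-z_n)}{4a}\tan\frac{\pi(z+z_n)}{4a}.$$
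This odd function is holomorphic in the strip $|\operatorname{Re}z|\le a$, where it vanishes exactly at the nodes. It satisfies $|B|\le1$ in the strip, with equality on the boundary.

**Lemma 3.1.** *We have $\log|B'(0)|=-\kappa\sqrt a+O(\log a)$ and*
$$|B'(z_n)|^{-1}\preceq\exp\Big(\kappa\sqrt a-c\sqrt{\min\{a,|\nu_n|\}}\Big),\qquad n\in\mathbb Z,\tag{3.1}$$
$$\frac{B'(z_n)}{B'(0)}=\frac{D''(z_n)}{D''(0)}\big(1+O(a^{-1/4})\big),\qquad|\nu_n|\le a^{1/4}.\tag{3.2}$$

**Proof.** Let $k(t)=\log\coth(\pi|t|/4)$. Then
$$-\log|B'(z_n)|=\log\frac{4a}\pi+\sum_{j\ne n}k\Big(\frac{\nu_j-\nu_n}a\Big).$$
The counting function of the $\nu_j$ differs from $\operatorname{sgn}(t)\sqrt{|t|}/\pi$ by a bounded quantity. Truncating $k$ at the height $k(1/a)=O(\log a)$ and integrating by parts, we get, uniformly in $n$,
$$-\log|B'(z_n)|=\sqrt a\,I(\nu_n/a)+O(\log a),\qquad I(y)=\int_{\mathbb R}\frac{k(t-y)}{2\pi\sqrt{|t|}}\,dt.$$
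From $k(t)=2\sum_{m\text{ odd}}m^{-1}e^{-m\pi|t|/2}$ we find
$$I(0)=\frac{2\sqrt2}\pi\sum_{m\text{ odd}}m^{-3/2}=\kappa.$$
The function $k$ is a superposition of the indicators of $[-r,r]$, with a positive density $-k'(r)$ which is at least $c/r$ for $r\le1$. The integral $\int_{y-r}^{y+r}|t|^{-1/2}dt$ never exceeds its value $4\sqrt r$ at $y=0$, and it is at most $2\sqrt r$ if $r\le|y|/2$. Hence $I(y)\le\kappa-c\min\{1,\sqrt{|y|}\}$, which proves (3.1).

Finally, let $\ell(t)=\log[\tanh(\pi t/4a)/(\pi t/4a)]$, so that $|\ell'(t)|\le C/(a+|t|)$. By (2.2), the quotient of the two ratios in (3.2) is
$$\exp\sum_j\big[\ell(\nu_j-\nu_n)-\ell(\nu_j)\big]=\exp O\big(|\nu_n|/\sqrt a\big).\qquad\Box$$

The next lemma has two parts. The first will allow us to prescribe the real parts of a function at the nodes. The second will allow us to adjust its imaginary parts modulo $2\pi$ at no greater cost.

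**Lemma 3.2.** *Let $R(w)=\sum_{|j|\le a}c_j/(w-z_j)$ with $c_{-j}=\bar c_j$, and suppose that $|R(w)|\le|w|^{1/4}$ for $\operatorname{Re}w\le-a$.*

*(i) If all the $c_j$ are real, then $|c_n|\preceq e^{\kappa\sqrt a}$ for every $n$.*

*(ii) If $1\le n\le a$ and $c_j$ is real for $j>n$, then $|\operatorname{Im}c_n|\preceq e^{1.52\sqrt a}\le e^{\kappa\sqrt a}$.*

**Proof.** (i) Here $R$ is odd, so the assumed bound holds on both sides of the strip. The maximum principle gives $|R(w)B(w)|\le|w+2a|^{1/4}$ in the strip. Take $w=z_n$ and use (3.1).

(ii) By (2.2), $|D'(w)/D'(w+2a)|\le1$ in $\overline\Pi_a$. The maximum principle therefore gives
$$|R(w)D'(w)|\le|w+2a|^{1/4}|D'(w+2a)|,\qquad w\in\overline\Pi_a.\tag{3.3}$$
Put $t=\beta_n/\sqrt a$. The function $v(2+iy)-v(iy)=\sqrt{2+\sqrt{4+y^2}}-\sqrt y$ decreases for $y>0$ and is less than $1.51$ at $y=1/4$. Thus, if $t\ge1/2$, (3.3) at $w=z_n$ yields
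$$|c_n|\preceq e^{v(z_n+2a)-v(z_n)}\le e^{1.51\sqrt a}.$$

Let now $t<1/2$. Define
$$S(w)=R(w)+R(-w)=\sum_{0<|j|\le n}\frac{2i\operatorname{Im}c_j}{w-z_j},\qquad Q(w)=S(w)\prod_{j=1}^n\frac{w^2+\nu_j^2}{\nu_n^2}.$$
Then $Q$ is an even polynomial. For $\operatorname{Re}w\ge0$, both $v(2a-w)$ and $v(w)$ are at most $v(w+2a)$. So (3.3) and the hypothesis on $R$ give
$$|S(w)D'(w)|\preceq e^{v(w+2a)},\qquad\operatorname{Re}w\ge0,\quad|w|\le5a.\tag{3.4}$$
Comparison with integrals shows that, up to errors $O(\log a)$,
$$\sum_{j=1}^{n-1}\log\Big(1-\frac{\nu_j^2}{\nu_n^2}\Big)=-\frac{J\beta_n}\pi,\qquad\sum_{j=1}^n\log\frac{\nu_j^2}{\nu_n^2}=-\frac{4\beta_n}\pi,\qquad\sum_{j>n}\frac{\nu_n^2}{\nu_j^2}=\frac{\beta_n}{3\pi},\tag{3.5}$$
where $J=-\int_0^1\log(1-x^4)\,dx=4-3\log2-\pi/2<0.35$. Put
$$m(r)=e^{0.35\beta_n/\pi}\max_{|w|=r}|Q(w)|.$$
Evaluating $Q(z_n)$ and using the first sum in (3.5), we find $|\operatorname{Im}c_n|\preceq m(\nu_n)$. We estimate $m$ on an outer and on an inner circle.

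If $|w|=4$, $\operatorname{Re}w\ge0$ and $\varrho=|w+2|\le6$, then
$$v(w+2)-v(w)=\frac{2\sqrt{\varrho-2}}{\sqrt{\varrho+6}+\sqrt{\varrho+2}}\le\sqrt{12}-\sqrt8<0.6357.$$
Choose a circle $|w|=r\in[4a,4a+2]$ on which $\delta=1$. On it $|S|\preceq e^{0.6357\sqrt a}$, by (3.4) and (2.5). Since $n\le\beta_n/\pi$, we obtain
$$m(4a)\preceq e^{W_1(t)\sqrt a},\qquad W_1(t)=0.6357+\frac t\pi\Big(0.35+\log\big(1+16t^{-4}\big)\Big).$$
On the circle $|w|=t^4a/4\le\nu_n/16$ we write instead
$$Q(w)=\frac{6S(w)D'(w)}w\prod_{j=1}^n\frac{\nu_j^2}{\nu_n^2}\prod_{j>n}\Big(1+\frac{w^2}{\nu_j^2}\Big)^{-1}.$$
Here $v(w+2a)\le(2+t^4/8)\sqrt a$, and the modulus of the last product is at most $\exp\big(\frac1{255}\sum_{j>n}\nu_n^2/\nu_j^2\big)$. As $(4-0.35-\frac1{765})/\pi>1.16$, (3.4) and (3.5) give
$$m(t^4a/4)\preceq t^{-4}e^{W_2(t)\sqrt a},\qquad W_2(t)=2+\frac{t^4}8-1.16\,t.$$

The function $W_1$ increases on $(0,1/2]$, and
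$$W_1(0.42)=1.5173\ldots,\qquad W_2(0.42)=1.5166\ldots.$$
For $t\le0.42$ the claim follows from $m(\nu_n)\le m(4a)$. On $[0.42,0.5]$ we have $W_1'<1$ and $W_2'<-1$, so that $(W_1+W_2)/2<1.52$. Since $\nu_n=t^2a$ is the geometric mean of $t^4a/4$ and $4a$, Hadamard's three circles theorem concludes the proof. $\Box$

Let $X$ be the Banach space of real holomorphic functions in $\Pi_{a-1}$ with finite norm $\|g\|=\sup|z+a|^{1/4}|g(z)|$.

**Proposition 3.1.** *There is $g\in X$ with $\|g\|\preceq e^{\kappa\sqrt a}$ and $D(z_n+a)e^{g(z_n)}=D(z_n)$ for all $n\in\mathbb Z$.*

**Proof.** Consider a functional $\ell(g)=\sum_{|j|\le a}c_jg(z_j)$ on $X$, with $c_{-j}=\bar c_j$. If $\operatorname{Re}w\le-a$, the function $z\mapsto1/(w-z)$ has the form $g_1+ig_2$ with $g_1,g_2\in X$ of norm at most $2|w|^{1/4}$. Hence Lemma 3.2 applies to $R/(4\|\ell\|)$.

The norm of a functional on the common kernel of finitely many others equals its distance from their span. By this fact and Lemma 3.2, there are $p_n,q_n\in X$, of norm $\preceq e^{\kappa\sqrt a}$, such that
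$$\operatorname{Re}p_n(z_j)=\delta_{jn}\quad(0\le j,n\le a),$$
$$\operatorname{Re}q_n(z_j)=0\quad(0\le j\le a),\qquad\operatorname{Im}q_n(z_j)=\delta_{jn}\quad(1\le j\le n\le a).$$

For $n\ge0$ let $d_n$ be the principal logarithm of $D(z_n)/D(z_n+a)$, and let $d_{-n}=\bar d_n$. Then $|d_n|\preceq(1+|z_n|)^{-1/2}$. Indeed, for $|z_n|\ge C_*a^4$ this follows from (2.6), and at the other nodes $1\le|D(z_n)|\le|D(z_n+a)|\le e^{Ca^2}$. Put
$$g_0=\sum_{0\le n\le a}(\operatorname{Re}d_n)\,p_n+\sum_{1\le n\le a}t_nq_n.$$
Choosing $t_1,t_2,\ldots\in[-\pi,\pi]$ one after another, as in Babai's rounding procedure [13], we achieve $g_0(z_n)\equiv d_n\pmod{2\pi i}$ for $|n|\le a$. Moreover $\|g_0\|\preceq e^{\kappa\sqrt a}$.

For $|n|>a$ the function
$$L_n(z)=\frac{D'(z_n+2a)}{D''(z_n)}\,\frac{D'(z)}{(z-z_n)D'(z+2a)}$$
equals $1$ at $z_n$ and vanishes at the other nodes. Its first factor is $O(a)$, as one sees by integrating $D''$ and using Lemma 2.1. By (2.2), $|L_n(z)|\le Ca/|z+2a-z_n|$ in $\Pi_a$. In this half-plane we also have
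$$|z+a|\le2|z_n||z+2a-z_n|\quad(|n|>a),\qquad\sum_n|z+2a-z_n|^{-3/4}\le C.$$
Since $|d_n-g_0(z_n)|\preceq e^{\kappa\sqrt a}|z_n|^{-1/4}$ for $|n|>a$, the function
$$g=g_0+\sum_{|n|>a}\big(d_n-g_0(z_n)\big)L_n$$
has the required properties. $\Box$

Conversely, no choice of branches makes the interpolation cheaper.

**Proposition 3.2.** *Let $g$ be real and holomorphic in the closed strip $|\operatorname{Re}z|\le a$, with $|g(z)|\le K(a+|z|)^3$ and $e^{g(z_n)}=D(z_n)$ for all $n$. Then $e^{\kappa\sqrt a}\preceq K$.*

**Proof.** Integrate $g(z)/[B(z)\cos(\pi z/4a)]$ along the boundary of the strip. The contour is closed by horizontal segments midway between distant nodes, on which $|B|\to1$. Since $B'$ is even and $g(0)=0$, the residue theorem gives
$$\Big|\sum_{n\ge1}\frac{\log|D(z_n)|}{B'(z_n)\cosh(\pi\nu_n/4a)}\Big|\le CKa^4.$$
Multiply the sum by $B'(0)/D''(0)$ and let $a\to\infty$. As $0\le\log|D(z_n)|\le\beta_n$, (3.1) shows that the terms with $\nu_n>a^{1/4}$ contribute $O(a^Ce^{-ca^{1/8}})$. By (3.2), the product therefore tends to
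$$\Sigma=\sum_{n\ge1}\frac{\log|D(z_n)|}{D''(z_n)}.$$
We have $D(z_1)=-8.47\ldots$ and $D''(z_1)=-0.290\ldots$, so the first term is less than $-7$. For $n\ge2$ we have $\beta_n>3n+1$, and by (2.2) the $n$-th term has modulus at most $12\beta_n^3e^{-\beta_n}$. These bounds add up to less than $4.4$. Thus $\Sigma\ne0$ and $1/|B'(0)|\le CKa^4$. The claim follows from Lemma 3.1. $\Box$

## 4. Exponential decay

We can now state the principal result.

**Theorem 4.1.** *The quantities $\Omega(T)$ and $\Omega_d(T)$ are finite for every $T>0$ and satisfy (1.5) and (1.6) for large $T$. The lower bounds are achieved by kernels in the Sobolev space $H^2(\mathbb R^+)$ for which (2.8) holds with arbitrary past history.*

We start with the construction of the controls. The following lemma converts a solution of the interpolation problem into a kernel with bounded support.

**Lemma 4.1.** *Let $a/2\le\gamma\le a\le K$, and let $U$ be real and holomorphic in $\Pi_{a-1}$. Suppose that $\Theta(z)=D(z+2\gamma)U(z)$ coincides with $D$ at the nodes and that, in $\overline\Pi_{a-2}$,*
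$$\big|\log|U|\big|\le K,\qquad|U(z)-1|\le\tfrac1{10}\quad\text{for }|z|\ge e^K.$$
*Put $h=(\Theta-D)/(2D')-\gamma$. Then there is a real $\lambda\in C_c^\infty(0,26K)$ such that*
$$\inf_{\overline\Pi_{a-3}}|Z+\gamma+\hat\lambda|>0,\qquad\int_0^\infty e^{(a-3)s}|\lambda|\,ds\le e^{24K},\qquad|\hat\lambda|\le1+|h|\ \text{ on }i\mathbb R.$$

**Proof.** The function $h$ is holomorphic, and $Z+\gamma+h=\Theta/(2D')$. In $\overline\Pi_{a-2}$, (2.4) and (2.5) give
$$|Z+\gamma+h|\ge e^{-2K},\qquad|h(z)|\le e^{2K}|z+a|.$$
The second bound is obtained first where $\delta=1$, and then near the nodes by the maximum principle. For $|z|\ge e^K$, (2.6) gives
$$\Big|\frac h{Z+\gamma+h}\Big|=\Big|1-\frac{D+2\gamma D'}\Theta\Big|\le\frac14.$$

Let $\varphi(z)=(1+e^{-7K}(z+a))^{-3}$. Then $|\varphi|\le1$ and $|1-\varphi|\le\min\{2,\,3e^{-7K}|z+a|\}$. Treating separately $|z|\le e^K$ and $|z|\ge e^K$, we get $|(1-\varphi)h|\le\frac12|Z+\gamma+h|$. Consequently
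$$|Z+\gamma+\varphi h|\ge\tfrac12e^{-2K},\qquad|\varphi h|\le e^{23K}|z+a|^{-2}.$$
By Laplace inversion, $\varphi h=\hat\mu$ with $\mu$ real and $|\mu(s)|\le e^{23K-(a-2)s}$. We can therefore choose $\lambda\in C_c^\infty(0,26K)$ with $\int_0^\infty e^{(a-3)s}|\lambda-\mu|\,ds\le2e^{-3K}$. This kernel has the three properties. $\Box$

**Proposition 4.1.** *For $\gamma_0=a/2$ there are $T\preceq e^{\kappa\sqrt a}$ and $\lambda\in C_c^\infty(0,T)$ such that (2.8) holds with the rate $a-3$, and $\int_0^\infty e^{(a-3)s}|\lambda|\,ds\le e^T$.*

**Proof.** Take $g$ from Proposition 3.1. Apply Lemma 4.1 with $\gamma=a/2$, $U=e^g$ and $K=\max\{a,\|g\|\}$, and then Proposition 2.1(i) with $T=26K$. $\Box$

**Proposition 4.2.** *For $\gamma_0=a/2$ there are $T\le e^{Ca^2}$ and a dissipative kernel $\lambda\in H^2(\mathbb R^+)$, supported in $[0,T]$, such that (2.8) holds with the rate $a-3$.*

**Proof.** We start from the dashpot of strength $a$ and remove its slow eigenvalues by a perturbation that is small on the imaginary axis.

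*Step 1: the slow eigenvalues.* Let $\zeta_j$ be the zeros of $\Delta_0=D+2aD'$ in $\Pi_a$, repeated according to multiplicity. By (2.6), $|\zeta_j|<R_0=C_*(2a)^4$. Since $\Delta_0(1)\ge a/3$ and $|\Delta_0(z)|\le Cae^{\sqrt{2|z|}}$, Jensen's formula shows that at most $C\sqrt{1+r}$ of them lie in $|z|\le r$.

Each zero satisfies $\sum_n2/(\zeta_j-i\omega_n)=-1/a$. This equation bounds the largest term by the others and by $1/a\le C(1+|\zeta_j|)^{-1/4}$. So (2.3) gives $\sum_n|\zeta_j-i\omega_n|^{-1}\le C(1+|\zeta_j|)^{-1/4}$. Taking real parts in the same equation, we obtain
$$-\operatorname{Re}\zeta_j\ge\frac ca\sqrt{1+|\zeta_j|}.\tag{4.1}$$

*Step 2: their removal.* We use the exponential integral
$$E_1(w)=\int_0^\infty\frac{e^{-w-\tau}}{w+\tau}\,d\tau=G(w)-\log w,\qquad G(w)=-\gamma_E+\int_0^1\frac{1-e^{-w\tau}}\tau\,d\tau,$$
where $\gamma_E$ is Euler's constant and $G$ is entire. For $|\arg w|\le5\pi/6$ we have $|E_1(w)|+|E_1'(w)|\le3e^{-\operatorname{Re}w}/|w|$.

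Let $\sigma=\sigma_0a$ and $q(z)=\sum_jE_1(\sigma(z-\zeta_j))$. For $\operatorname{Re}z\ge0$, (4.1) gives $1+|z|\le Ca(1+|\zeta_j|)|z-\zeta_j|$. Moreover, by Step 1, $\sum_j(1+|\zeta_j|)e^{\sigma\operatorname{Re}\zeta_j}\to0$ as $\sigma_0\to\infty$, uniformly in $a$. Given $\varepsilon\in(0,1)$, we can thus fix $\sigma_0$, independently of $a$, so that
$$|q(z)|+\frac{|q'(z)|}a\le\frac\varepsilon{1+|z|},\qquad\operatorname{Re}z\ge0.$$

Let $\chi(z)=((1-e^{-z})/z)^3$. The separation of the nodes gives
$$\sum_{n\ne m}(1+|z_m-z_n|)\,|\chi(z_m-z_n)|<\frac12.$$
A Neumann series therefore provides coefficients $b_n=\bar b_{-n}$, with $|b_n|\le2\varepsilon/(1+|z_n|)$, such that the entire function $r(z)=\sum_nb_n\chi(z-z_n)$ coincides with $q$ at the nodes. It satisfies
$$|r(z)|+|r'(z)|\le\frac{C\varepsilon}{1+|z|}\max\{1,e^{-3\operatorname{Re}z}\}.$$
The function
$$\Theta=\Delta_0e^{q-r}=\Delta_0e^{-r}\prod_j\frac{e^{G(\sigma(z-\zeta_j))}}{\sigma(z-\zeta_j)}\tag{4.2}$$
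is real and entire, has no zeros in $\Pi_a$, and coincides with $D$ at the nodes.

With $\gamma=a$, the function $h$ of Lemma 4.1 is $(Z+a)(e^{q-r}-1)$. On the imaginary axis,
$$|q-r|\le\frac{C\varepsilon\min\{1,a\delta(z)\}}{1+|z|},\qquad|Z|\le\frac{C(1+|z|)}{\delta(z)},$$
so that $|h|\le C\varepsilon a$. We fix $\varepsilon$ so that $|h|\le a/8$ there.

*Step 3: truncation.* Let $U(z)=\Theta(z)/D(z+2a)$. For $z\in\Pi_a$ with $|z|\ge2R_0$ we have $|q|+|r|\le e^{Ca^2}/|z|$ and, by (2.6), $|Ue^{r-q}-1|\le1/20$.

For $|z|\le2R_0$ the maximum principle bounds $\Delta_0/\prod_j\sigma(z-\zeta_j)$ by $e^{Ca^2}$. If also $z\in\Pi_a$, then $|r|+\sum_j|G(\sigma(z-\zeta_j))|\le e^{Ca^2}$. Hence (4.2) gives $\log|U|\le K_1=e^{Ca^2}$ throughout $\Pi_a$.

Apply Harnack's inequality to $K_1-\log|U|$, comparing with the point $2R_0$. It gives $\log|U|\ge-a^CK_1$ in the part of $\overline\Pi_{a-2}$ where $|z|\le2R_0$. Lemma 4.1 thus applies with $K=e^{Ca^2}$. It provides $\lambda_1\in C_c^\infty(0,26K)$ with
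$$|\hat\lambda_1|\le\frac a4\ \text{ on }i\mathbb R,\qquad\inf_{\overline\Pi_{a-3}}|Z+a+\hat\lambda_1|>0.$$

*Step 4: dissipativity.* We move half of the dashpot into the kernel. Let $\rho(s)=3(1-s)_+^2$, for which $\hat\rho(0)=1$ and
$$\operatorname{Re}\hat\rho(iy)=\frac{6(y-\sin y)}{y^3}\ge\frac c{1+y^2}.$$
Take $\gamma_0=a/2$ and $\lambda(s)=\lambda_1(s)+\frac a2k\rho(ks)$ with $k$ large. Since $\hat\lambda_1(iy)$ decreases faster than any power, $\operatorname{Re}\hat\lambda(iy)>0$ outside a bounded interval independent of $k\ge1$. On that interval $\operatorname{Re}\hat\lambda\to a/2+\operatorname{Re}\hat\lambda_1\ge a/4$ as $k\to\infty$. So (1.4) holds for large $k$.

In $\overline\Pi_{a-3}$ the function $F=\gamma_0+\hat\lambda$ is bounded uniformly in $k\ge a$, and $\operatorname{Re}\hat\rho(z/k)\ge-Ca/k$. Hence, for large $k$, we have $\operatorname{Re}(z+2F(z))\ge1$ outside a disc independent of $k$. After enlarging the disc, (2.6) with $b=2F(z)$ gives $|Z+F|\ge c$ outside it. Inside it, $F\to a+\hat\lambda_1$ uniformly. Proposition 2.1(i) therefore applies for large $k$. $\Box$

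We turn to the necessary conditions. We shall use Carathéodory's inequality in the following form: if $P$ is real and holomorphic in $\Pi_{a+1}$ and $\operatorname{Re}P\ge0$, then
$$|P(z)|\le P(0)\,|z+2a+2|^2,\qquad z\in\overline\Pi_a.\tag{4.3}$$
The point of the next lemma is that its constant does not depend on the control.

**Lemma 4.2.** *Let $\lambda$ be supported in $[0,T]$ with $T\ge1$, and let $\alpha(\gamma_0,\lambda)\ge a+2$. Then the branch $g$ of $\log\Delta$ with $g(0)=0$ satisfies $|g(z)|\le CT(a+|z|)^3$ in $\overline\Pi_a$.*

**Proof.** By Proposition 2.1(ii), $g$ is holomorphic in $\Pi_{a+2}$ and $2\gamma_0\ge a+2$. Let $x_0>-a-1$. Since $\hat\lambda\to0$ at infinity in $\operatorname{Re}z\ge x_0$, (2.5) and (2.6) show that $1/\Delta$ is bounded there. Thus the function
$$e^{-Tz}\,\frac{\Delta(x_0-z)}{\Delta(x_0+z)}$$
is $O(e^{\sqrt{2|z|}})$ in $\Pi_0$, and it has modulus $1$ on $i\mathbb R$. By the Phragmén–Lindelöf principle its modulus is at most $1$. Taking the normal derivative on $i\mathbb R$, we conclude that
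$$p:=\operatorname{Re}g'+\frac T2\ge0\qquad\text{in }\Pi_{a+1}.\tag{4.4}$$
By (4.3), applied to $g'+T/2$, it suffices to prove that $p(0)\le CT$.

Let $L$ be a large absolute constant, on which the constants below do not depend until it is fixed. Put $m(z)=\operatorname{Re}(z+L)^{3/4}$, so that $m\ge\frac13|z+L|^{3/4}$ in $\overline\Pi_0$. As $\operatorname{Re}g-\sqrt{2|z|}$ is bounded above in $\overline\Pi_0$ and $\operatorname{Re}g(z_1)>0$, the quotient $\operatorname{Re}g(iy)/m(iy)$ attains a positive maximum $A$ at some $y_0\in\mathbb R$. The harmonic function $\Phi=Am-\operatorname{Re}g$ is non-negative in $\overline\Pi_0$, by the maximum principle, and vanishes at $iy_0$.

Put $\varrho=|iy_0+L|$ and $H=A\varrho^{-1/4}+T$. There is a node $z_n$ within distance $d=C\sqrt\varrho$ of $iy_0$, and $4d\le\varrho$ if $L$ is large. Hence
$$|\partial_x\Phi+p|=|A\,\partial_xm+T/2|\le CH\qquad\text{for }\operatorname{Re}z\ge0,\ |z-iy_0|\le2d.\tag{4.5}$$
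From (4.4) and (4.5) we get $\Phi(iy_0+d)\le CHd$. Harnack's inequality in $\Pi_0$ then gives
$$\Phi(z_n+d)\le CHd,\qquad|\partial_x\Phi(z_n+d)|\le CH,$$
and so $p(z_n+d)\le CH$. Harnack's inequality for $p$ in $\Pi_1$ yields $p(z_n+x)\le CHd/(1+x)$ for $0\le x\le d$. Integrating (4.5) from $z_n+d$ to $z_n$, we find
$$\Phi(z_n)\le CH\sqrt\varrho\,\log\varrho.$$

On the other hand $\Delta(z_n)=D(z_n)$, so that $\Phi(z_n)\ge cA\varrho^{3/4}-C\sqrt\varrho$. Therefore
$$A\le C(A+T)\varrho^{-1/4}\log\varrho.$$
Since $\varrho\ge L$, we can fix $L$ so that this implies $A\le T$. Then $\int_0^1p(x)\,dx=g(1)+T/2\le CT$, and Harnack's inequality gives $p(0)\le CT$. $\Box$

**Proof of Theorem 4.1.** The lower bounds follow from Proposition 4.1, with $\kappa\sqrt a=\log T-C\log\log T$, and from Proposition 4.2, with $a=c\sqrt{\log T}$.

Conversely, let $\lambda$ be supported in $[0,T]$. We may assume that $T\ge2$ and that $a=\alpha(\gamma_0,\lambda)-2$, which is finite by Proposition 2.1(ii), is large. Lemma 4.2 and Proposition 3.2 give
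$$e^{\kappa\sqrt a}\le a^CT.$$
Hence $\Omega(T)$ is finite and (1.5) holds.

Suppose in addition that $\lambda$ is dissipative. Then $\operatorname{Re}F(iy)\ge\gamma_0\ge a/2$, and
$$\operatorname{Im}\Delta(iy)=2\operatorname{Re}F(iy)\,\operatorname{Im}D'(iy)$$
vanishes only at the nodes. Thus $\operatorname{Im}g(iy)$ varies by at most $\pi$ between consecutive nodes, and $|\operatorname{Im}g(iy)|\le C(1+\sqrt{|y|})$.

Let $\tilde g(z)=g(z)-g(-z)$. By Lemma 4.2, the function $\tilde g(z)/(z+1)^3$ is bounded in $0\le\operatorname{Re}z\le a$. Its modulus is at most $C$ on the left side of this strip and at most $CT$ on the right side. The three lines theorem gives
$$|\tilde g(z)|\le C|z+1|^3\,T^{\operatorname{Re}z/a}.$$
Since $\tilde g$ is odd, $|\tilde g|\le C$ in the disc $|z|\le\min\{1,a/\log T\}$. By Cauchy's estimate,
$$\frac a3\le\frac23F(0)=\tilde g'(0)\le C\max\Big\{1,\frac{\log T}a\Big\}.$$
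So $a\le C\sqrt{\log T}$, which proves (1.6). $\Box$

The same estimates determine how large a control must be, whatever the support of its kernel, when the kernel is required to decay as fast as the solutions.

**Theorem 4.2.** *Let $N(b)$ be the infimum of $\gamma_0+\int_0^\infty e^{bs}|\lambda(s)|\,ds$ over all controls with $\alpha(\gamma_0,\lambda)\ge b$. Then, as $b\to\infty$,*
$$\log\log N(b)=\kappa\sqrt b+O(\log b).$$

**Proof.** The upper bound is Proposition 4.1 with $a=b+3$.

Conversely, let $N<\infty$ be the value of this quantity for a control with $\alpha\ge b$. By Proposition 2.1(ii), $g=\log\Delta$ is holomorphic in $\Pi_b$ and $N\ge b/2$. In $\Pi_b$ we have $|\Delta|\le CNe^{\sqrt{2|z|}}$ and $\sqrt{2|z|}\le2\operatorname{Re}\sqrt{z+2b}$. Hence (4.3) applies, with $a=b-1$, to
$$P=\log(CN)+2\sqrt{z+2b}-g.$$
Proposition 3.2 then gives $e^{\kappa\sqrt a}\preceq\log N+\sqrt b$, which is the lower bound. $\Box$

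Our last result shows that the kernels of Propositions 4.1 and 4.2 must take negative values. Its proof refines the argument of [3, 4]. It rests on the Pringsheim–Landau theorem [14, Chapter II]: if the Laplace transform of a non-negative function has a finite abscissa of convergence, then that real point is singular.

**Theorem 4.3.** *If $\gamma_0>0$ and $\lambda\in L^1(\mathbb R^+)$ is non-negative, then $\alpha(\gamma_0,\lambda)<3.34$.*

**Proof.** We may assume $\alpha=\alpha(\gamma_0,\lambda)>0$. Let $-b\in[-\infty,0]$ be the abscissa of convergence of $\hat\lambda$. By (2.9), $F$ extends meromorphically to $\Pi_\alpha$.

Suppose that $b<\alpha$. Then $-b$ is a pole of $F$, and $b>0$ because $F$ is bounded in $\Pi_0$. The function $(Z+F)(-x)=F(-x)-Z(x)$ tends to $-\infty$ as $x\downarrow0$ and to $+\infty$ as $x\uparrow b$. It therefore has a zero in $(0,b)$, contrary to Proposition 2.1(ii).

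Thus $b\ge\alpha$. The same proposition now gives $\alpha\le2\gamma_0$ and
$$Z(x)>F(-x)\ge\gamma_0\ge\frac\alpha2,\qquad0<x<\alpha.$$
Letting $x\to\alpha$ we get $\alpha D'(\alpha)\le D(\alpha)$. The coefficients in (2.1) are non-negative, so
$$\frac{\alpha^2}{12}+\frac{\alpha^4}{1680}\le1.$$
This fails for $\alpha\ge3.34$. $\Box$

## References

[1] G. Chen, S. G. Krantz, D. W. Ma, C. E. Wayne, H. H. West, The Euler–Bernoulli beam equation with boundary energy dissipation, in: *Operator Methods for Optimal Control Problems*, Dekker, New York, 1987, pp. 67–96.

[2] F. Conrad, Ö. Morgül, On the stabilization of a flexible beam with a tip mass, *SIAM J. Control Optim.* 36 (1998) 1962–1986.

[3] B. Lazzari, R. Nibbi, On the exponential decay of the Euler–Bernoulli beam with boundary energy dissipation, arXiv:1104.2998 (2011).

[4] S. Murakami, Exponential asymptotic stability of scalar linear Volterra equations, *Differential Integral Equations* 4 (1991) 519–525.

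[5] M. Conti, F. Dell'Oro, V. Pata, Some unexplored questions arising in linear viscoelasticity, *J. Funct. Anal.* 282 (2022) 109422.

[6] G. J.-M. Bomisso, Sharp history-length dependence of mesh-uniform exponential decay rates for a boundary-memory Euler–Bernoulli beam, arXiv:2611.31650 (2026).

[7] V. Komornik, Rapid boundary stabilization of linear distributed systems, *SIAM J. Control Optim.* 35 (1997) 1591–1613.

[8] A. Smyshlyaev, B.-Z. Guo, M. Krstic, Arbitrary decay rate for Euler–Bernoulli beam by backstepping boundary feedback, *IEEE Trans. Automat. Control* 54 (2009) 1134–1140.

[9] L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941 (2026).

[10] D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, *Automatica* 10 (1974) 159–173.

[11] C. Ganesh, J. B. Pearson, Design of optimal control systems with stable feedback, in: *Proc. American Control Conference*, 1986, pp. 1969–1973.

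[12] M. Wakaiki, Y. Yamamoto, H. Özbay, Stable controllers for robust stabilization of systems with infinitely many unstable poles, *Systems Control Lett.* 62 (2013) 511–516.

[13] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, *Combinatorica* 6 (1986) 1–13.

[14] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
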